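# THE CHEBYSHEV-HALLEY METHODS IN BANACH SPACES FOR EVERY REAL PARAMETER

Claude

*Autonomous unpublished manuscript*

The Kantorovich-type theorem of Gutiérrez and Hernández, for operators whose second derivative is Lipschitz on a suitable ball, is extended from parameters $\alpha\in[0,1]$ to all real $\alpha$. At distance $d$ from $[0,1]$, it is enough to lower their bound on the first Newton step by the relative amount $\exp(-c/(d+\sqrt d))$. The exponent has the right order as $\alpha\downarrow1$ and as $|\alpha|\to\infty$. The original bound suffices in all Banach spaces if and only if $\alpha\in[0,1]$. In Hilbert spaces it also suffices for $-1/2\le\alpha<0$.

## INTRODUCTION

Consider the equation

$$F(x)=0,\tag{1}$$

where $F$ is a twice Fréchet differentiable operator from an open convex subset $\Omega_0$ of a Banach space $X$ into a Banach space $Y$. Given $x_0\in\Omega_0$ and $\alpha\in\mathbb R$, the Chebyshev-Halley iterates are

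$$x_{n+1}=x_n-\Big[I+\tfrac12L_F(x_n)\big[I-\alpha L_F(x_n)\big]^{-1}\Big]F'(x_n)^{-1}F(x_n),\tag{2}$$

with $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. The earlier results closest to ours are the following.

- Gutiérrez and Hernández [**3**, Theorem 3.1] proved convergence for $\alpha\in[0,1]$ when $F''$ is Lipschitz and a cubic majorant has a positive root. They remarked that values $\alpha>1$ may give faster methods, but did not treat them.
- Wang and Li [**8**], for the same methods, and Ling and Xu [**6**], for Halley's method, allowed more general majorants.
- Hernández and Romero [**4**] replaced the bracket in (2) by a power series in $L_F$ with nonnegative, nonincreasing coefficients. For (2) this again means $\alpha\in[0,1]$.
- Negative parameters occur in the Kantorovich-type theorem of [**2**], for a family connected with the Chebyshev and super-Halley methods.

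To our knowledge, it has not been determined for which $\alpha$ the criterion of [**3**] is valid, or how much is lost for the other values.

Theorem 3.1 gives a criterion for every real $\alpha$, which is that of [**3**] on $[0,1]$. Near this interval the loss is smaller than any power of the distance to it (Corollary 3.2). In Hilbert spaces there is no loss on $[-1/2,1]$ (Theorem 3.3). In general Banach spaces the criterion of [**3**] fails for each $\alpha\notin[0,1]$, and our exponent is of optimal order as $\alpha\downarrow1$ and as $|\alpha|\to\infty$ (Theorem 3.4). We do not determine the optimal order as $\alpha\uparrow0$.

We compare (2) with the nearest method having its parameter in $[0,1]$. Comparing a perturbed iteration with an exact one is a classical device (see, for instance, [**5**]); the gain here comes from the cancellations in identity (8) below. Examples 3 and 4 use the known link between Newton's method and the Strahler number of a tree [**1, 7**].

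## PRELIMINARIES

Our standing hypotheses are those of [**3**], which go back to Yamamoto [**9**]. We take $a>0$ and $b,k\ge0$ with $b+k>0$.

(i) $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded.

(ii) $\|\Gamma_0(F''(x)-F''(y))\|\le k\|x-y\|$ for $x,y\in\Omega_0$.

(iii) $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.

(iv) The polynomial $p(t)=\frac k6t^3+\frac b2t^2-t+a$ has positive roots $r_1\le r_2$.

Put

$$m=-p',\qquad r=\frac2{b+\sqrt{b^2+2k}},\qquad M=p''(r),\qquad a^*=r-\frac b2r^2-\frac k6r^3.$$

Then $m(r)=0$, and (iv) says that $a\le a^*$. Since $kr\le M$,

$$\tfrac12M(r-t)\le m(t)\le M(r-t),\qquad0\le t\le r.\tag{3}$$

Replacing $F$ by $\Gamma_0F$, we suppose that $F'(x_0)=I$. If $x\in\Omega_0$ and $\|x-x_0\|\le t<r$, then $\|F''(x)\|\le p''(t)$ and, by Banach's lemma, $\|F'(x)^{-1}\|\le1/m(t)$. One step of (2) takes $x$ to $x+v+y$, where

$$F'(x)v=-F(x),\qquad\big[F'(x)+\alpha F''(x)v\big]y=-\tfrac12F''(x)(v,v).\tag{4}$$

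The step is defined when both operators on the left are invertible. For $x=x_n$ we write $v_n,y_n$.

Let $\beta$ be the point of $[0,1]$ nearest to $\alpha$, and let $d=|\alpha-\beta|$. Denote by $z_{n+1}=z_n+u_n+w_n$, $z_0=x_0$, the iteration with parameter $\beta$, split as in (4). Its scalar counterpart is $t_0=0$, $t_{n+1}=t_n+U_n+W_n$, where

$$U_n=\frac{p(t_n)}{m(t_n)},\qquad W_n=\frac{L_p(t_n)U_n}{2(1-\beta L_p(t_n))}.$$

We use the following known result.

**LEMMA 2.1** ([**3**, Lemmas 2.1 and 2.6, Theorem 3.1]). *The sequence $\{t_n\}$ increases strictly to $r_1$. If $\overline{B(z_1,r_1-t_1)}\subseteq\Omega_0$, then all $z_n$ are defined, $\|u_n\|\le U_n$, $\|w_n\|\le W_n$, and $z_n$ tends to a solution $x^*$ of (1). There is no other solution in $B(x_0,r_2)\cap\Omega_0$ if $r_1<r_2$, or in $\overline{B(x_0,r_1)}\cap\Omega_0$ if $r_1=r_2$.*

**LEMMA 2.2.** *For $0\le t<r_1$, let $U=p(t)/m(t)$ and $\ell=L_p(t)$. Then*

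$$0\le\ell\le\frac12,\qquad U\ge\frac{r_1-t}2,\qquad U\Big(1+\frac\ell{2(1-\ell)}\Big)\le\frac34(r-t).$$

*Consequently $r_1-t_n\le2^{-n}r_1$ and $m(t_{n+1})\ge m(t_n)/4$.*

PROOF: As $m$ is concave, $p(t)=\int_t^{r_1}m\ge m(t)(r_1-t)/2$. Put $e=r-t$ and $\theta=1/(2-ke/M)\in[\frac12,1]$. From $p(t)\le Me^2/2-ke^3/6$ we get $U\le e(1+\theta)/3$ and $\ell\le\frac23(1-\theta^2)\le\frac12$. The third inequality therefore follows from

$$\frac{(1+\theta)(2+\theta^2)}{3(1+2\theta^2)}\le\frac34.$$

This holds because $4\theta^3-14\theta^2+8\theta-1$ vanishes at $\frac12$ and decreases on $[\frac12,1]$. The last assertion uses the concavity of $m$ again. ∎

For nonnegative $t,U,W,Q$ with $t+Q<r$, set

$$g=p''(t+Q),\qquad Z=\frac{gQ(U+Q/2)}{m(t+Q)},\qquad D=m(t)-g\big(|1-\alpha|Q+|\alpha|(U+Z)\big)-\frac k2Q^2.$$

We call $(t,U,W,Q)$ *admissible* if moreover $D>0$, and then define

$$\begin{aligned}\Psi(t,U,W,Q)={}&\frac gD\Big[dUW+|1-\alpha|\big(QW+Z(U+Q)\big)+|\alpha|ZW+|\tfrac12-\alpha|Z^2\Big]\\&+\frac{kQ}D\Big[\frac{U^2}2+\beta UW+\frac{Q(U+W)}2+\frac{Q^2}6\Big].\end{aligned}\tag{5}$$

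Decreasing any of the four variables preserves admissibility and does not increase $\Psi$. Also, $\Psi(t,0,0,Q)/Q^3$ is nondecreasing in $Q$.

**LEMMA 2.3.** *Let $(t,U,W,Q)$ be admissible, and let $x,z\in\Omega_0$ satisfy $\|z-x_0\|\le t$ and $\|x-z\|\le Q$. Suppose that the step with parameter $\beta$ takes $z$ to $z+u+w$, with $\|u\|\le U$ and $\|w\|\le W$. Then the step (4) is defined at $x$, and*

$$\|(x+v+y)-(z+u+w)\|\le\Psi(t,U,W,Q).$$

PROOF: Write $q=x-z$, $A_s=F''(z+sq)$ and $A=A_1$. Then $\|A_s\|\le g$ and $\|A_s-A\|\le k(1-s)Q$. The vector $v$ exists because $t+Q<r$. For $\zeta=q+v-u$, Taylor's formula gives

$$-F'(x)\zeta=\int_0^1A_s(q,u-sq)\,ds,\tag{6}$$

so $\|\zeta\|\le Z$. Next,

$$F'(x)+\alpha Av=F'(z)+A\big((1-\alpha)q+\alpha(u+\zeta)\big)+\int_0^1(A_s-A)q\,ds.$$

This operator thus has an inverse of norm at most $1/D$, and $y$ exists.

We have to estimate $q^+=\zeta+y-w$. By (4) and (6),

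$$-F'(x)q^+=A(q,u+w-\tfrac12q)+A(v,\tfrac12v+\alpha y)-A(u,\tfrac12u+\beta w)+\mathcal R,\tag{7}$$

where

$$\mathcal R=\int_0^1(A_s-A)(q,u+w-sq)\,ds+(A-A_0)(u,\tfrac12u+\beta w).$$

Substituting $y=q^++w-\zeta$ and $v=u-q+\zeta$ in (7), we obtain

$$\begin{aligned}-[F'(x)+\alpha Av]q^+={}&(\alpha-\beta)A(u,w)+(1-\alpha)\big[A(q,w)+A(\zeta,u-q)\big]\\&+\alpha A(\zeta,w)+(\tfrac12-\alpha)A(\zeta,\zeta)+\mathcal R.\end{aligned}\tag{8}$$

The norm of $\mathcal R$ is at most $kQ$ times the second bracket in (5). Taking norms in (8) finishes the proof. ∎

Our convergence criterion is the following condition on $a,b,k,\alpha$.

(v) The recurrence $Q_0=0$, $Q_{n+1}=\Psi(t_n,U_n,W_n,Q_n)$ involves only admissible arguments, and $Q_n\to0$.

For $\alpha\in[0,1]$ it follows from (iv), with $Q_n=0$ for all $n$. For other values it can be verified in finitely many steps.

**LEMMA 2.4.** *Suppose that $Q_0,\dots,Q_N$ are defined, and put $R=r_1-t_N$. If, for some $\bar Q\ge Q_N$, the point $(r_1,R,R,\bar Q)$ is admissible and $\Psi(r_1,R,R,\bar Q)<\bar Q$, then (v) holds.*

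PROOF: For $n\ge N$ we have $U_n,W_n\le R$, so by induction $Q_n$ is defined and $Q_n\le\bar Q$. The number $L=\limsup Q_n$ satisfies

$$L\le\Psi(r_1,0,0,L)\le(L/\bar Q)^3\,\Psi(r_1,0,0,\bar Q).$$

The right side is less than $L$ unless $L=0$. ∎

**LEMMA 2.5.** *There is an absolute constant $c>0$ such that (v) holds whenever $d>0$ and*

$$a\le a^*\Big(1-\exp\frac{-c}{d+\sqrt d}\Big).\tag{9}$$

PROOF: All constants in this proof are absolute. Put $\rho=r-r_1$ and $\theta=a/a^*<1$. Since $a^*\ge Mr^2/3$ and $a^*-a=p(r_1)-p(r)\le M\rho^2/2$, we have

$$\rho\ge\tfrac12r\sqrt{1-\theta}.\tag{10}$$

First we show that, for a small fixed $\eta>0$, Lemma 2.4 applies as soon as

$$(1+d)\max\{r_1-t_N,Q_N\}\le\eta\rho.\tag{11}$$

Take $\bar Q=\eta\rho/(1+d)$. The numbers $|\alpha|$, $|1-\alpha|$ and $|\frac12-\alpha|$ are at most $1+d$. At $(r_1,R,R,\bar Q)$ we have $g\le M$, $k\bar Q\le\eta M$ and, by (3), $Z\le6\eta\bar Q$ and $D\ge M\rho(\frac12-O(\eta))$. Hence $\Psi=O((1+d)\bar Q^2/\rho)=O(\eta\bar Q)$, as required.

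Next we study $\kappa_n=MQ_n/m(t_n)$. Suppose that $d$ and $\kappa=\kappa_n$ are small. Omit the index $n$ and write

$$m=m(t_n),\qquad\ell=L_p(t_n),\qquad\omega=\frac{p''(t_n)W}m=\frac{\ell^2}{2(1-\beta\ell)},\qquad\nu=\frac{kU^2}m.$$

By (3) and Lemma 2.2, $Q\le\kappa(r-t_n)$, $kQ\le\kappa M$ and $U+W\le3m/(2M)$. Therefore

$$Z=Q(\ell+O(\kappa)),\qquad D=m(1-\beta\ell+O(\kappa+d))>0,$$

and (5) yields

$$Q_{n+1}\le Q\big(\Lambda(\ell)+O(\nu+\kappa+d)\big)+O(dm/M),\qquad\Lambda(\ell)=\frac{(1-\beta)(\omega+\ell^2)+\beta\ell\omega}{1-\beta\ell}.$$

On $[0,\frac12]$ the function $\Lambda$ increases and $1-\ell-\omega$ decreases. At $\ell=\frac12$ both equal $(3-2\beta)/(4(2-\beta))$. Hence

$$\Lambda(\ell)\le1-\ell-\omega=\frac{m(t_{n+1})}m+\frac{k(U+W)^2}{2m}\le\frac{m(t_{n+1})}m+2\nu.$$

Since $m(t_{n+1})\ge m/4$, it follows that

$$\kappa_{n+1}\le\kappa_n\big(1+C(\nu_n+\kappa_n)\big)+Cd.$$

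Moreover $\sum\nu_n\le\frac{3k}{2M}\sum U_n\le\frac32$. Set $C_1=Ce^{1+3C/2}$ and $c_1=(CC_1)^{-1/2}$. If $d$ is small, induction gives

$$\kappa_n\le Cdn\exp\Big(C\sum_{j<n}(\nu_j+\kappa_j)\Big)\le C_1dn,\qquad n\le N:=\lfloor c_1/\sqrt d\rfloor.$$

In particular these $\kappa_n$ are $O(\sqrt d)$, which justifies the smallness assumed above.

Let $c\le c_1\log2$. By (9), (10) and Lemma 2.2,

$$\frac{r_1-t_N}\rho\le4\cdot2^{-c_1/(2\sqrt d)},\qquad Q_N\le\kappa_N(\rho+r_1-t_N).$$

So (11) holds for $d\le d_0$, where $d_0>0$ does not depend on $c$.

For $d>d_0$ take $N=0$ instead. Then $r_1\le2a\le2\theta r$, while (9) gives $(1+d)\theta\le c(1+1/d_0)$. By (10), condition (11) holds once $c$ is small enough. ∎

To test optimality we use *quadratic problems of size $h$*. These have $\Omega_0=X$, a real Banach space, $x_0=0$ and

$$F(x)=x-u_0-\tfrac12A(x,x),\qquad\|u_0\|\le h,$$

with $A$ symmetric, bilinear and of norm at most $1$. They satisfy (i)–(iii) with $a=h$, $b=1$, $k=0$, and (iv) becomes $h\le\frac12$. The operators in (4) are $I-A(x,\cdot)$ and $I-A(x+\alpha v,\cdot)$. For $x'=x+v$ and $x''=x'+y$, equations (4) read

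$$\begin{aligned}x'&=u_0+A(x,x')-\tfrac12A(x,x),\\x''&=u_0+A(x',x'')-\tfrac12A(x',x')+(\alpha-1)A(v,y).\end{aligned}\tag{12}$$

We say that $h$ is *safe* for $\alpha$ if all the iterates (2) are defined in every quadratic problem of size $h$. Any positive number below a safe one is safe.

**LEMMA 2.6.** *If $h$ is safe, then $\|x_n\|<1$ and $\|x_n+\alpha v_n\|<1$ for all $n$, in every quadratic problem of size $h$. If $\alpha\ge1$, then also $\|x_n+v_n\|<1$.*

PROOF: Suppose that $\xi=x_n$ or $\xi=x_n+\alpha v_n$ has norm at least $1$. Choose a functional $\psi$ with $\|\psi\|\le1$ and $\psi(\xi)=1$. On $X\oplus\mathbb R$, with the sum norm, take the constant term $(u_0,0)$ and

$$\tilde A\big((x,\zeta),(x',\zeta')\big)=\big(A(x,x'),\ \psi(x)\zeta'+\psi(x')\zeta\big).\tag{13}$$

This problem has size $h$, and its iterates are $(x_j,0)$. But $I-\tilde A((\xi,0),\cdot)$ annihilates $(0,1)$, contrary to safety. The last assertion follows by convexity. ∎

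## MAIN THEOREM

**THEOREM 3.1.** *Let $\alpha$ be any real number. Assume (i)–(v), put $\sigma=\sup Q_n$, and suppose that $\Omega_0$ contains $\overline{B(z_1,r_1-t_1+\sigma)}$ or $\overline{B(x_0,r)}$. Then:*

*(a) The iterates (2) are defined and converge to a solution $x^*$ of (1), with*

$$\|x^*-x_n\|\le E_n:=r_1-t_n+Q_n.$$

*(b) There is no other solution in $B(x_0,r_2)\cap\Omega_0$ if $r_1<r_2$, or in $\overline{B(x_0,r_1)}\cap\Omega_0$ if $r_1=r_2$.*

*(c) If $r_1<r_2$, then $(r_1,0,0,E_n)$ is admissible for all large $n$. Whenever it is admissible,*

$$\|x^*-x_{n+1}\|\le K_n\|x^*-x_n\|^3,\qquad K_n=\frac{\Psi(r_1,0,0,E_n)}{E_n^3}\longrightarrow\frac{|1-\alpha|\,p''(r_1)^2}{2p'(r_1)^2}+\frac k{6|p'(r_1)|}.$$

PROOF: Either ball contains $\overline{B(z_1,r_1-t_1)}$, so Lemma 2.1 provides $\{z_n\}$, the solution $x^*$ and (b).

Suppose that $x_n\in\Omega_0$ and $\|x_n-z_n\|\le Q_n$, as is the case for $n=0$. By Lemma 2.3, $x_{n+1}$ is defined and $\|x_{n+1}-z_{n+1}\|\le Q_{n+1}$. Hence

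$$\|x_{n+1}-z_1\|\le r_1-t_1+\sigma,\qquad\|x_{n+1}-x_0\|\le t_{n+1}+Q_{n+1}<r,$$

and $x_{n+1}\in\Omega_0$. Since $\|x^*-z_n\|\le r_1-t_n$, we obtain (a).

For (c), apply Lemma 2.3 with $z=x^*$, $t=r_1$, $U=W=0$ and $Q=\|x^*-x_n\|$, and use the monotonicity of $\Psi(r_1,0,0,Q)/Q^3$. The limit of $K_n$ is read off from (5). ∎

NOTE. For $\alpha\in[0,1]$, condition (v) is automatic and $\sigma=0$. Thus the convergence and uniqueness statements of [**3**, Theorem 3.1] are recovered with the same hypotheses.

Lemma 2.5 now gives a criterion in closed form.

**COROLLARY 3.2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha$ lie at distance $d>0$ from $[0,1]$. If (i)–(iii) hold, $\overline{B(x_0,r)}\subseteq\Omega_0$ and*

$$a\le a^*\big(1-e^{-c/(d+\sqrt d)}\big),$$

*then conclusions (a)–(c) hold.*

In a Hilbert space the interval $[0,1]$ can be enlarged without changing (iv).

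**THEOREM 3.3.** *Let $X$ be a Hilbert space and $-\frac12\le\alpha<0$. If (i)–(iv) hold and $\overline{B(x_0,r_1)}\subseteq\Omega_0$, then the iterates (2) are defined, stay in this ball and converge to $x^*$.*

PROOF: Put $s=-\alpha$. We first show that vectors $v,y$ with $V=\|v\|\le\frac12$ and $\|y\|\le V\|\frac12v-sy\|$ satisfy

$$\|y\|\,\|\tfrac12y+(1+s)v\|+\|v+y\|-\tfrac12\|v+y\|^2\le V.\tag{14}$$

We may take $V>0$. The squares of the three norms in (14) are affine in $E=\|y\|^2$ and $P=\operatorname{Re}\langle v,y\rangle$. So the left side is a concave function $\Phi(E,P)$. Let

$$\omega=\frac{V^2}{2(1+sV)},\qquad R=\frac\omega2+(1+s)V,\qquad\tau=\frac1{V+\omega}-1,\qquad\kappa=\frac{sV^2}{1-s^2V^2}.$$

At $(E_0,P_0)=(\omega^2,V\omega)$ we have

$$\Phi=V,\qquad\Phi_E=\frac R{2\omega}+\frac\omega{8R}+\frac\tau2>0,\qquad\Phi_P=\frac{(1+s)\omega}{2R}+\tau.$$

The hypothesis on $y$ says that $E-E_0\le-\kappa(P-P_0)$. Together with $P^2\le V^2E$, it forces $P\le P_0$. By concavity,

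$$\Phi(E,P)-V\le(\Phi_P-\kappa\Phi_E)(P-P_0).$$

Now $\kappa\le\frac2{15}$, $\tau\ge\frac35$, $R\le\frac{13}{16}$ and $\kappa/(2\omega)\le\frac23$. Hence $\Phi_P-\kappa\Phi_E\ge\frac{14}{25}-\frac{13}{24}>0$, which proves (14).

Suppose next that $\|x-x_0\|\le t\le r_1$ and $\|F(x)\|\le p(t)$. If $t=r_1$, then $x$ is a solution, so let $t<r_1$. Put $g=p''(t)$ and $\ell=L_p(t)$. As $g\|v\|/m(t)\le\ell\le\frac12$, the step (4) is defined, and

$$\|y\|\le\frac{\ell\|v\|}{2(1-s\ell)}\le\frac{\|v\|}3.$$

By Lemma 2.2, $\delta=\|v+y\|$ satisfies $t+\delta<r$. Applying (14) to $gv/m(t)$ and $gy/m(t)$ gives

$$g\|y\|\,\|\tfrac12y+(1-\alpha)v\|+\frac k6\delta^3\le p(t)-m(t)\delta+\frac g2\delta^2+\frac k6\delta^3=p(t+\delta).$$

(If $g=0$, then $y=0$ and this is clear.) Thus $p(t+\delta)\ge0$, so $t+\delta\le r_1$. By Taylor's formula and (4), $F(x+v+y)$ differs from $F''(x)(y,\frac12y+(1-\alpha)v)$ by at most $k\delta^3/6$. Therefore $\|F(x+v+y)\|\le p(t+\delta)$.

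By induction all iterates are defined and $\sum\|x_{n+1}-x_n\|\le r_1$. Since $\|v_n\|\le\frac32\|x_{n+1}-x_n\|\to0$, the limit solves (1). It equals $x^*$ by Lemma 2.1. ∎

**THEOREM 3.4.**

*(a) The value $h=\frac12$ is safe if and only if $\alpha\in[0,1]$. If $\alpha\notin[0,1]$ and $\alpha\ne\frac32$, some $h<\frac12$ is already unsafe.*

*(b) There are absolute constants $C,d_1>0$ such that $h=\frac12(1-e^{-C/\sqrt{\alpha-1}})$ is unsafe for $1<\alpha<1+d_1$.*

*(c) For $\alpha\neq0$, the value $h=1/|\alpha|$ is unsafe.*

PROOF: Safety for $\alpha\in[0,1]$ is contained in Lemma 2.1. For the rest we use Lemma 2.6. In the scalar problem $F(x)=x-h-x^2/2$,

$$x_0+\alpha v_0=\alpha h,\qquad x_1=h+\frac{h^2}{2(1-\alpha h)}.$$

This gives (c), and also (a) for $\alpha\ge\frac32$. The cases $\alpha<0$ and $1<\alpha<\frac32$ of (a) are proved in Examples 2 and 3, and (b) is proved in Example 4. ∎

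## EXAMPLES

**EXAMPLE 1.** Take $k=0$ and $b=1$, so that (iv) is $a\le0.5$. Table 1 lists values of $a$ for which Lemma 2.4 applies. In each row, evaluation of (5) gives $Q_N\le\bar Q$ and $\Psi(r_1,R,R,\bar Q)<\bar Q/10$.

Table 1. Values of $a$ satisfying (v)

| $\alpha$ | $a$ | $N$ | $\bar Q$ |
|---|---|---|---|
| $-1$ | 0.44 | 3 | 0.02 |
| $-0.5$ | 0.485 | 3 | 0.02 |
| $-0.1$ | 0.4999 | 5 | 0.001 |
| $1.01$ | 0.4999999 | 6 | 0.00002 |
| $1.1$ | 0.499 | 3 | 0.015 |
| $1.25$ | 0.485 | 2 | 0.05 |
| $1.5$ | 0.45 | 2 | 0.07 |
| $2$ | 0.38 | 2 | 0.11 |

In the next two examples $X=\ell^1$, and the sum of the coordinates $S$ satisfies $S(A(x,y))=S(x)S(y)$. Hence $S(x_n)$ is the sequence (2) for the scalar problem with $h=S(u_0)$. For $h=\frac12$ that sequence is $1-c_\alpha^n$, where

$$c_\alpha=\frac{3-2\alpha}{4(2-\alpha)}.$$

**EXAMPLE 2.** Let $\alpha<0$. Label the unit vectors of $\ell^1$ as $f_n,g_n$, $n\ge0$, and put

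$$A(f_n,f_n)=g_n,\qquad A(f_n,g_n)=A(g_n,g_n)=f_{n+1}.$$

For two unit vectors with different indices, let $A$ return the one with the larger index. Take $u_0=hf_0$, and suppose that $h\le\frac12$ is safe.

Let $X_n$ be the closed span of the unit vectors of index at least $n$, and let $X_n'=\mathbb Rg_n+X_{n+1}$. Both are invariant under every $A(x,\cdot)$. By Lemma 2.6 and the Neumann series, they are also invariant under the inverses of the operators in (4). Moreover,

$$A(X_n,X_n)\subseteq X_n',\qquad A(X_n,X_n')\subseteq X_{n+1}.$$

Here $\beta=0$ and $-F(z_{n+1})=A(u_n,w_n)+\frac12A(w_n,w_n)$. By induction, $u_n=U_nf_n$ and $w_n=W_ng_n$. If $x_n-z_n\in X_n$, then (6) gives $\zeta\in X_n'$, and (8) gives $x_{n+1}-z_{n+1}\in X_{n+1}$. So $z_n$ and $x_n-z_n$ always have disjoint supports, and

$$1>\|x_n\|\ge t_n+|S(x_n)-t_n|\ge2t_n-S(x_n).$$

The right side is a rational function of $h$, whose value at $\frac12$ is $1-2(3/8)^n+c_\alpha^n$. Since $c_\alpha>3/8$, this exceeds $1$ for some $n$. Hence all $h$ close enough to $\frac12$ are unsafe.

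**EXAMPLE 3.** Let $1<\alpha<\frac32$, so that $d=\alpha-1<\frac12$ and $0<c_\alpha<\frac14$. Suppose that every $h<\frac12$ is safe. On $\ell^1$, with unit vectors $e_1,e_2,\dots$, use the Strahler rule

$$A(e_j,e_j)=e_{j+1},\qquad A(e_j,e_l)=e_l\quad(j<l).$$

Fix $c_\alpha<\rho'<\rho<\frac14$. For a large integer $n$, put $s=\rho^n$ and $u_0=\frac12(1-s^2)e_1$. We examine the single step from $x=x_n$, with $x'=x+v$ and $x''=x'+y$, as $n\to\infty$. Each equation in (12) extends the support by at most one coordinate, so $x'$ is supported in the first $N=2n+1$ coordinates.

*The scalar sequence.* The quotients $(1-s-S(x_j))/(1+s-S(x_j))$ evolve under the map

$$\mu\mapsto\mu^3\frac{\mu-2d}{1-2d\mu}.$$

This is the algebraic identity in the proof of [**3**, Lemma 2.3]. The map fixes $1$ with derivative $1/c_\alpha$, and its modulus on $[-1,1]$ is at most $|\mu|^3$. Initially $1-\mu\sim2s$, and near $1$ each step multiplies $1-\mu$ by at least $1/\rho'$. So $|\mu|$ falls below a fixed number less than $1$ within $n\log\rho/\log\rho'+O(1)$ steps. The number of steps then remaining tends to infinity. Hence

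$$1-S(\xi)=s+o(s),\qquad\xi=x,x',x''.\tag{15}$$

*The vector $y$ is almost parallel to $v$.* Regard a bounded real sequence $f$ as a functional, and put $[f]=\sum_jf_j^2(|x^{(j)}|+|x'^{(j)}|+|x''^{(j)}|)$, where superscripts denote coordinates. We claim that, uniformly in $f$,

$$f(v)=0\quad\Longrightarrow\quad f(y)=O\big(\sqrt{ns[f]}\big).\tag{16}$$

By homogeneity we may assume that $[f]=s/n$. Define $\psi:X\to\mathbb C$ by $\psi(e_j)=\exp(i(f_j-f(x)))$. For $\xi=x,x',x''$ we have $|f(\xi)|^2\le s/n$ and

$$\psi(\xi)=e^{-if(x)}\big(S(\xi)+if(\xi)+O(s/n)\big).$$

Thus $\psi(x)=1-s+o(s)$, $\psi(v)=o(s)$ and $|\psi(y)|=|f(y)|+o(s)$.

Consider the product (13) on the real space $X\oplus\mathbb C$, with constant term $(u_0,\frac25s^2)$, whose norm is less than $\frac12$. Let $\zeta,\zeta',\zeta''$ be the components accompanying $x,x',x''$. By Lemma 2.6 and (15), their moduli are at most $s+o(s)$. By (12),

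$$\begin{aligned}(1-\psi(x))\zeta'&=\tfrac25s^2+\psi(v)\zeta,\\(1-\psi(x'))\zeta''&=\tfrac25s^2+d\,\psi(v)(\zeta''-\zeta')+\psi(y)\big((1+d)\zeta'-d\zeta\big).\end{aligned}$$

The first equation gives $\zeta'=\frac25s+o(s)$, so $|(1+d)\zeta'-d\zeta|\ge s/10-o(s)$. The second then gives $\psi(y)=O(s)$, which proves (16).

*The contradiction.* Let $S_j$ be the sum of the first $j$ coordinates. For $0\le j\le N$ put

$$G_j=2^j(1-S_j(x')),\qquad V_j=2^jS_j(v),\qquad Y_j=2^jS_j(y),\qquad H_j=G_j-dV_j.$$

Then $G_0=1$ and $V_0=Y_0=0$. The number $\eta=(4^ns)^{1/4}$ is exponentially small, and $G_N=O(\eta^4)$ by (15). Applying $2^{2j-1}S_j$ to

$$-F(x')=\tfrac12A(v,v)=y-A(x+\alpha v,y)$$

gives

$$\begin{aligned}G_{j-1}(G_j-G_{j-1})-4^{j-1}s^2&=V_{j-1}(V_j-V_{j-1})\\&=H_{j-1}(Y_j-Y_{j-1})+Y_{j-1}(H_j-H_{j-1}),\end{aligned}\tag{17}$$

where $4^{j-1}s^2\le\eta^8$.

If $\|\xi\|<1$, then $\sum_{l>j}|\xi^{(l)}|<1-S_j(\xi)$. So each of $G_j+V_j$, $G_j$ and $G_j-Y_j$ is positive and at most four times its predecessor. In particular, bounds on $G,V,Y$ at $j-1$ imply bounds at $j$.

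Let $j_0$ be the first index with $|V_{j_0}|>\eta$. Before that index, (17) gives $G_j=1+O(n\eta^2)$, $H_j=1+O(\eta)$ and $Y_j=O(n\eta^2)$. As $G_N\to0$, the index $j_0\le N$ exists. One more use of (17) gives $Y_{j_0}=O(n\eta|V_{j_0}|)$.

Put $\chi_j=2^j(S_j-S)$, so that $\chi_j(v)=V_j+O(\eta^4)$ and $\chi_j(y)=Y_j+O(\eta^4)$. If $G_j,V_j,Y_j$ are $O(1)$, then

$$f=\chi_j-\frac{\chi_j(v)}{\chi_{j_0}(v)}\chi_{j_0}$$

satisfies $f(v)=0$ and $[f]=O(2^N/\eta^2)$. Hence (16) yields $Y_j=O(n\eta)$.

We now check by induction that $|G_j-1|\le\frac12$, $|V_j|\le11$ and $|Y_j|\le1$ for all $j\le N$. Assume this below $j$. The three quantities are then bounded at $j$, so $Y_{j-1},Y_j=O(n\eta)$. By (17),

$$V_{j-1}(V_j-V_{j-1})=O(n\eta),\qquad G_j-G_{j-1}=O(n\eta).$$

If $|V_{j-1}|\le1$, the fourfold bound gives $|V_j|\le10$. Otherwise $V_j-V_{j-1}=O(n\eta)$. Therefore $|V_j|\le10+O(n^2\eta)$ and $G_j=1+O(n^2\eta)$, which completes the induction. For $j=N$ this contradicts $G_N\to0$.

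**EXAMPLE 4.** Let $\alpha=1+\varepsilon^2$ with $\varepsilon>0$ small. On $\mathbb R^3$, let $\eta\theta$ denote the coordinatewise product, let $\mathbf1=(1,1,1)$, and put

$$\eta*\theta=\eta^{(1)}\theta^{(1)}\mathbf1-\big(0,0,(\eta^{(1)}-\eta^{(2)})(\theta^{(1)}-\theta^{(2)})\big),$$

$$|\eta|_0=|\eta^{(2)}|+|\eta^{(1)}-\eta^{(2)}|,\qquad|\eta|=\max\{|\eta|_0,|\eta^{(3)}|\}.$$

Both products are submultiplicative for $|\cdot|$ and for the seminorm $|\cdot|_0$. Let $X=\ell^1(\mathbb R^3,|\cdot|)$, write $\eta e_j$ for the sequence with $\eta$ in place $j\ge1$, and define the symmetric map $A$ by

$$A(\eta e_l,\theta e_j)=\begin{cases}(\eta*\theta)e_{j+1},&l=j,\\(\eta\theta)e_j,&l=j-1,\\\eta^{(1)}\theta e_j,&l<j-1.\end{cases}$$

Then $\|A\|\le1$. Define $\omega_1=(1,1-\varepsilon,1)$ and $(2\cdot\mathbf1-\omega_j)\omega_{j+1}=\omega_j*\omega_j$. By induction, $\omega_j=(1,1-\pi_j,1-\pi_j')$ with $0\le\pi_j,\pi_j'\le\varepsilon$, so $|\omega_j|=|\omega_j|_0=1$. The vector $\bar x=\sum2^{-j}\omega_je_j$ satisfies

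$$\bar x=\tfrac12\omega_1e_1+\tfrac12A(\bar x,\bar x).$$

Let $T$ be an absolute constant, to be fixed below, and put

$$J=\lceil T/\varepsilon\rceil,\qquad h=\tfrac12-\varepsilon^34^{-J-4},\qquad u_0=h\omega_1e_1.$$

We show that $h$ is unsafe for small $\varepsilon$, which proves Theorem 3.4(b). Suppose that it is safe.

*Two estimates.* Put $\xi_{2n}=x_n$, $\xi_{2n+1}=x_n+v_n$ and $\Delta_j=\xi_{j+1}-\xi_j$. Then $\|\xi_j\|<1$, and $\xi_j$ is supported in the first $j$ places. Let $P_j$ be the projection on those places, and let $2^{-j}\eta_j$ be the entry of $\xi_j$ in place $j$. Set

$$\delta_j=\xi_j-\bar x,\qquad\lambda_j=2^j\|P_{j-1}\delta_j\|,\qquad q_j=|\eta_j-\omega_j|,\qquad\lambda_0=q_0=0.$$

From $\|\xi_j\|<1$ we get $|\eta_j|<2+\lambda_j$. With $\epsilon_j=\varepsilon^2$ for odd $j$ and $\epsilon_j=0$ for even $j$, equations (12) become

$$\delta_{j+1}=A(\xi_j,\delta_{j+1})-\tfrac12A(\delta_j,\delta_j)+\rho_j,\qquad\rho_j=\epsilon_jA(\Delta_{j-1},\Delta_j)+(h-\tfrac12)\omega_1e_1.\tag{18}$$

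Let $1\le j\le J+4$ and $\lambda_{j-1},\lambda_j\le1$. Then $\|P_{j-1}\xi_j\|\le1-2^{-j}$ and $\|\Delta_{j-1}\|=O(2^{-j})$. Since $P_jA(x,y)=P_jA(P_jx,P_jy)$,

$$\bar\rho:=4^j\|P_j\rho_j\|=O\big(\varepsilon^2(\lambda_j+q_j+\lambda_{j+1}+\varepsilon)\big).$$

Applying $P_{j-1}$ to (18) gives $2^j\|P_{j-1}\delta_{j+1}\|\le\frac12\lambda_j^2+\bar\rho$. Now apply $P_j$, noting that it annihilates the product of two entries in place $j$. This gives

$$\tfrac12\lambda_{j+1}\le3(\tfrac12\lambda_j^2+\bar\rho)+\tfrac12\lambda_j^2+\lambda_jq_j+\bar\rho,$$

and so

$$\lambda_{j+1}\le3q_j\lambda_j+O(\lambda_j^2+\varepsilon^2q_j+\varepsilon^3).\tag{19}$$

Suppose also that $\lambda_{j+1}\le1$. For $l=j-1,j$ we have

$$\Delta_l=2^{-l-1}\big(\omega_{l+1}e_{l+1}+O(\lambda_l+q_l+\lambda_{l+1}+q_{l+1})\big).$$

The entry of (12) in place $j+1$, multiplied by $2\cdot4^j$, therefore reads

$$\begin{aligned}(2\cdot\mathbf1-\eta_j)\eta_{j+1}={}&\omega_j*\omega_j-(\eta_j-\omega_j)*(\eta_j-\omega_j)+\epsilon_j\mathbf1\\&+O\big(\lambda_j+\lambda_{j+1}+\varepsilon^2(\varepsilon+\lambda_{j-1}+q_{j-1}+q_j+q_{j+1})\big).\end{aligned}\tag{20}$$

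The constants in (19) and (20) are absolute. The same proof gives both estimates with $|\cdot|_0$ in place of $|\cdot|$ throughout.

*The first two coordinates.* Write

$$\eta_j=(1+\varepsilon\mu_j,\ 1+\varepsilon\mu_j-\varepsilon\phi_j,\ 1+\gamma_j),$$

and use the seminorm. Initially $\mu_1=O(\varepsilon^2)$ and $\phi_1=1+O(\varepsilon^2)$. As long as $|\mu_j|,|\phi_j|\le K$, we have $q_j=O_K(\varepsilon)$, and (19) gives $\lambda_{j+1}=O_K(\varepsilon^3)$. Then (20) gives first $q_{j+1}=O_K(\varepsilon)$, and next

$$\mu_{j+1}=\mu_j+\epsilon_j/\varepsilon+O_K(\varepsilon^2),\qquad\phi_{j+1}=\phi_j+\varepsilon\phi_j(2\mu_j-\phi_j)+O_K(\varepsilon^2).$$

Thus $\mu_j=j\varepsilon/2+O_{K,T}(\varepsilon)$, and $\phi_j$ follows Euler's scheme, with local errors $O_{K,T}(\varepsilon^2)$, for $\phi'=\phi(\tau-\phi)$, $\phi(0)=1$. The solution is

$$\phi(\tau)=e^{\tau^2/2}\Big/\Big(1+\int_0^\tau e^{s^2/2}ds\Big),\qquad\phi(\tau)\sim\tau\quad(\tau\to\infty).$$

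Choose $K>T+1+\max_{[0,T+1]}\phi$. By the discrete Gronwall inequality, the bound $K$ persists for $j\le J+4$, and $\phi_j=\phi(j\varepsilon)+O_T(\varepsilon)$.

*The third coordinate.* We return to the norm. Let $j_0$ be the first $j\le J$ with $q_j>\frac14$, or $j_0=J$ if there is none. By (19), $\lambda_j=O(\varepsilon^2)$ for $j\le j_0$. Using $q_j\le4$ for four more steps, the same holds for $j\le j_0+4$, still with an absolute constant. The third coordinate of (20) gives

$$(1-\gamma_j)(1+\gamma_{j+1})=1+\varepsilon^2(\phi_j^2-\mu_j^2)-2\varepsilon\phi_j\pi_j+O(\varepsilon^2)\ge1+\varepsilon^2H(j\varepsilon)$$

for $j\le j_0+3$ and small $\varepsilon$. Here

$$H(\tau)=\phi(\tau)^2-\tau^2/4-2\phi(\tau)-C_0,$$

with $C_0$ independent of $T$. As $H(\tau)\to\infty$, we can fix $T\ge5$ so that $H\ge1$ on $[T-4,\infty)$.

The product above is at least $\frac12$, while $|1+\gamma_{j+1}|\le3$ and $\gamma_j<1+\lambda_j$. Hence

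$$\gamma_j\le\frac56,\qquad\gamma_{j+1}\ge\frac{\gamma_j+\varepsilon^2H(j\varepsilon)}{1-\gamma_j},\qquad j\le j_0+3.\tag{21}$$

In particular $\gamma_{j+1}\ge\gamma_j-O(\varepsilon^2)$, so $\gamma_j\ge-O(\varepsilon)$.

Suppose that $q_{j_0}>\frac14$. The first two coordinates of $\eta_{j_0}-\omega_{j_0}$ are $O(\varepsilon)$, so $\gamma_{j_0}\ge\frac14-\varepsilon$. By (21), the next three values are at least $\frac13,\frac12,1$, up to $o(1)$. This contradicts $\gamma_{j_0+3}\le\frac56$.

So $j_0=J$, and $\gamma_{j+1}\ge(\gamma_j+\varepsilon^2)/(1-\gamma_j)$ for $(T-4)/\varepsilon\le j\le J$. By the addition formula for the tangent, each of these steps increases $\arctan(\gamma_j/\varepsilon)$ by at least $\arctan\varepsilon$. The total increase is at least $4-o(1)>\pi$, which is impossible. Hence $h$ is unsafe.
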